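# Parallel Subset Selection with the Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many parallel rounds are needed to match the greedy guarantee for weakly submodular maximization. Qian and Singer obtained a $1-e^{-\alpha^2}-\epsilon$ approximation in $O(\log n)$ rounds for choosing $k$ of $n$ elements under a monotone $\alpha$-differentially submodular objective. We obtain $1-e^{-\gamma}-\epsilon$, where $\gamma\ge\alpha$ is the submodularity ratio, in $O(\frac{\gamma}{\alpha}\log n)$ rounds. The parameter $\alpha$ thus affects only the running time. In particular, $O(\log n)$ rounds give $1-e^{-\alpha}-\epsilon$, which we show is optimal. With weak submodularity alone, $\tilde O(\min\{\sqrt k,n^{1/3}\})$ rounds suffice. Conversely, for every fixed $\gamma<1$ and $k$ at most a small constant times $n$, any constant approximation requires $\tilde\Omega(\min\{1/\alpha,\sqrt k,n^{1/3}\})$ rounds. As an application, Bayesian A-optimal design with an isotropic prior admits the greedy guarantee in $O(\log n)$ rounds for every data matrix.

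## 1 Introduction

Feature selection and experimental design ask for $k$ out of $n$ elements that maximize a monotone set function. These objectives are usually not submodular, but they are $\gamma$-*weakly submodular* for a data-dependent $\gamma$. The greedy algorithm then gives a $1-e^{-\gamma}$ approximation [DK11], and no algorithm with polynomially many queries does better in general [HFWK19]. Greedy, however, takes $k$ sequential rounds.

**For submodular functions, parallelization costs almost nothing.** Following Balkanski and Singer [BS18], several works obtained a $1-1/e-\epsilon$ approximation in $O(\log n)$ rounds [BRS19a, EN19, CQ19, FMZ19]. They discard elements of low marginal contribution, which is safe because marginal contributions never increase.

**Beyond submodularity, known parallel algorithms lose in approximation.** A discarded element may now become valuable later. Earlier algorithms control this with a second parameter, which enters the approximation ratio [QS19, Sak20, CXGW22, Q+23]. Qian and Singer [QS19] also show that adaptive sampling fails under weak submodularity alone. Their example concerns that technique and does not rule out other algorithms.

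### 1.1 Differential submodularity

Write $f_S(A)=f(S\cup A)-f(S)$.

**Definition 1** ([QS19]). A function $f$ is *$\alpha$-differentially submodular* if there are submodular $g,h$ with $\alpha h_S(A)\le g_S(A)\le f_S(A)\le h_S(A)$ for all $S,A$.

The main theorem of [QS19] is that their algorithm DASH gives a $1-e^{-\alpha^2}-\epsilon$ approximation for this class in $O(\log n)$ rounds. Such functions have submodularity ratio $\gamma\ge\alpha$, and $\gamma$ can be much larger than $\alpha$.

### 1.2 Main results

Our main result, Theorem 6, is a $(1-\epsilon)(1-e^{-\gamma})$ approximation for monotone $\gamma$-weakly submodular functions. Additional structure, defined in Section 2, only reduces the number of rounds.

| Additional assumption | Earlier guarantee | Our rounds for $(1-\epsilon)(1-e^{-\gamma})$ |
|---|---|---|
| $\alpha$-differentially submodular | $1-e^{-\alpha^2}-\epsilon$ in $O(\log n)$ rounds [QS19] | $O(\frac\gamma\alpha\epsilon^{-2}\log n)$ |
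| supermodularity ratio $\beta$ | $\gamma\beta$ in one round [Sak20] | $O(\beta^{-1}\epsilon^{-2}\log n)$ |
| $\kappa$-stable | | $O(\kappa\epsilon^{-3}\log n)$ |
| none | $1-e^{-\gamma}$ in $k$ rounds [DK11] | $O(\epsilon^{-1}\sqrt{k\log n})$ |
| none | as above | $O(\epsilon^{-4/3}n^{1/3}\log^{2/3}(n/\gamma))$ |

Theorem 7 gives a lower bound against all algorithms with polynomially many queries. Fix $\gamma<1$ and $\epsilon$, and let $k$ be at most a small constant times $n$. For functions that are both $\gamma$-weakly and $\alpha$-differentially submodular, the number of rounds needed is then
$$\min\{1/\alpha,\ \sqrt k,\ n^{1/3}\}$$
up to factors polylogarithmic in $n$. So logarithmically many rounds suffice for submodular functions, while polynomially many are necessary at $\gamma=0.99$. Theorem 8 shows that $1-e^{-\alpha}$ is the best ratio in terms of $\alpha$ alone. We do not optimize the dependence on $\epsilon$ or the polynomial number of queries.

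**Conceptual overview.** Weak submodularity says that the optimal elements have large marginal contribution *on average*, at every set $S$. We therefore keep a distribution over all elements and sample from it while its average contribution is large. When the average becomes small, the current marginal contributions separate our distribution from the uniform distribution on the optimum. This is a mistake in the sense of online learning, and multiplicative updates make few mistakes.

**Technical overview.** We combine adaptive sequencing [BRS19b] with the Winnow update [Lit88, AHK12]. The mistake bound requires truncating the marginal contributions. The main work is to show that either truncation is harmless, or the truncated elements contain a batch that makes substantial progress. The round lower bound embeds Nemirovski's hard function for parallel convex optimization [Nem94] in a weakly submodular set function. Appendix A discusses related work.

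**Paper organization.** Section 2 gives definitions and Section 3 treats the statistical objectives. Section 4 presents the algorithm and Section 5 the lower bounds. The remaining proofs are in Appendices B and C.

## 2 Preliminaries

The ground set $N$ has $n\ge2$ elements. The objective $f:2^N\to\mathbb R_+$ is monotone with $f(\emptyset)=0$. We fix an optimal set $O$ with $|O|=k$ and write $\mathtt{OPT}=f(O)$. We use $x_+=\max\{x,0\}$ and $w(A)=\sum_{a\in A}w_a$.

**Weak submodularity and stability.** The two ratios below are from [DK11] and [BZC18].

**Definition 2.** Let $\gamma,\beta\in(0,1]$ and $\kappa\ge1$.

- $f$ is *$\gamma$-weakly submodular* if $\sum_{a\in A}f_S(a)\ge\gamma f_S(A)$ whenever $|S|,|A|\le k$.
- $f$ has *supermodularity ratio $\beta$* if $f_S(A)\ge\beta\sum_{a\in A}f_S(a)$ whenever $|S|,|A|\le k$.
- $f$ is *$\kappa$-stable* if every $U$ with $|U|\le k$ has weights $w\ge0$ such that $w(U)\le\kappa f(U)$ and $f(U)-f(U\setminus B)\le w(B)$ for all $B\subseteq U$.

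Fractionally subadditive (XOS) functions, including monotone submodular ones, are $1$-stable. Sums of $\kappa$-stable functions are $\kappa$-stable.

If $f$ is $\alpha$-differentially submodular, then for $S\subseteq T$ and $a\notin T$,
$$f_T(a)\le h_T(a)\le h_S(a)\le f_S(a)/\alpha. \tag{1}$$
By telescoping, $f$ is $\alpha$-weakly submodular. Our algorithm uses Definition 1 only through (1).

**Adaptivity.** An algorithm has *adaptivity* $r$ if it queries $f$ in $r$ rounds, with each query depending only on its random bits and on answers from earlier rounds.

## 3 Feature Selection and A-Optimal Design are Stable

Regression need not satisfy Definition 1 for any $\alpha>0$. With response $\mathbf e_1$, the feature $\mathbf e_2$ is worthless alone but useful after $(\mathbf e_1+\mathbf e_2)/\sqrt2$, contrary to (1). What [QS19] establish for feature selection are the two ratios of Definition 2. We therefore treat the applications directly. The ratio bounds below are known [EKDN18, QS19, Sak20, HFWK19], and we add stability.

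**Theorem 3.**

(i) *Let $f(S)=\max_{\mathrm{supp}(\mathbf u)\subseteq S}\ell(\mathbf u)-\ell(\mathbf 0)$ with $\ell$ differentiable. Suppose that $m>0$ and that, whenever $|\mathrm{supp}(\mathbf u)\cup\mathrm{supp}(\mathbf u')|\le2k$,*
$$\tfrac m2\|\mathbf u'-\mathbf u\|^2\le \ell(\mathbf u)+\langle\nabla\ell(\mathbf u),\mathbf u'-\mathbf u\rangle-\ell(\mathbf u')\le\tfrac M2\|\mathbf u'-\mathbf u\|^2 .$$
*Then $f$ is $\frac mM$-weakly submodular, has supermodularity ratio $\frac mM$, and is $\frac Mm$-stable.*

(ii) *Let $f(S)=\mathrm{Tr}\,\mathbf P_\emptyset^{-1}-\mathrm{Tr}\,\mathbf P_S^{-1}$, where $\mathbf P_S=\lambda\mathbf I+\sigma^{-2}\mathbf X_S\mathbf X_S^\top$ and $\lambda>0$. Then $f$ is $1$-stable. If the columns of $\mathbf X$ have norm at most $1$, then $f$ is $\frac{\lambda\sigma^2}{1+\lambda\sigma^2}$-weakly submodular.*

*Proof.* (i) Let $\mathbf u$ be the maximizer for $S$. The gradient $\mathbf g=\nabla\ell(\mathbf u)$ vanishes on $S$. Maximizing the two quadratic bounds gives
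$$\|\mathbf g_A\|^2/(2M)\le f_S(A)\le\|\mathbf g_A\|^2/(2m),$$
which implies both ratios. Setting the coordinates in $B\subseteq S$ to zero costs at most $\frac M2\|\mathbf u_B\|^2$, and $f(S)\ge\frac m2\|\mathbf u\|^2$. So the weights $w_a=\frac M2u_a^2$ prove stability.

(ii) Let $\mathbf K_A=\mathbf I+(\lambda\sigma^2)^{-1}\mathbf X_A^\top\mathbf X_A$. Since $\mathbf X_A^\top\mathbf X_A$ and $\mathbf X_A\mathbf X_A^\top$ have the same nonzero eigenvalues, $f(A)=\lambda^{-1}\mathrm{Tr}(\mathbf I-\mathbf K_A^{-1})$. Given $U$, put $w_a=\lambda^{-1}(1-(\mathbf K_U^{-1})_{aa})\ge0$, so that $w(U)=f(U)$. For $A\subseteq U$, the Schur complement formula gives $(\mathbf K_U^{-1})_{AA}\succeq\mathbf K_A^{-1}$. Hence $f(A)\ge w(A)$, which is $1$-stability.

For $A$ disjoint from $S$, convexity of $\mathbf P\mapsto\mathrm{Tr}\,\mathbf P^{-1}$ and the Sherman–Morrison formula give
$$f_S(A)\le\sum_{a\in A}\frac{\mathbf x_a^\top\mathbf P_S^{-2}\mathbf x_a}{\sigma^2},\qquad f_S(a)=\frac{\mathbf x_a^\top\mathbf P_S^{-2}\mathbf x_a}{\sigma^2+\mathbf x_a^\top\mathbf P_S^{-1}\mathbf x_a}.$$
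The ratio follows from $\mathbf x_a^\top\mathbf P_S^{-1}\mathbf x_a\le1/\lambda$. ∎

### 3.1 Guarantees for statistical subset selection problems

The corollaries follow from Theorems 3 and 6. In both, $\gamma$ is the submodularity ratio of the objective itself, which may exceed the bounds above. A *diversity term* is a normalized monotone submodular function added to the objective.

**Feature selection for regression and classification.**

**Corollary 4.** *In the setting of Theorem 3(i), $O(\frac Mm\epsilon^{-2}\log n)$ rounds give a $(1-\epsilon)(1-e^{-\gamma})$ approximation. With a diversity term, $O(\frac Mm\epsilon^{-3}\log n)$ rounds suffice.*

Earlier ratios are essentially $1-e^{-(m/M)^4}$ [QS19] and $1-e^{-(m/M)^2}$ [Q+23] in $O(\log n)$ rounds, and $m/M$ in one round of gradient queries [Sak20]. Our additional rounds give a better ratio whenever $1-e^{-\gamma}>m/M$. For least squares with unit-norm features and $2k$-sparse eigenvalues $\lambda_{\min},\lambda_{\max}$, we have $\gamma\ge\lambda_{\min}$ [DK11], whereas $m/M=\lambda_{\min}/\lambda_{\max}$.

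**Bayesian A-optimality for experimental design.**

**Corollary 5.** *In the setting of Theorem 3(ii), with or without a diversity term, $O(\epsilon^{-3}\log n)$ rounds give a $(1-\epsilon)(1-e^{-\gamma})$ approximation for every $\mathbf X$.*

For unit-norm columns and $\lambda=\sigma=1$, this is at least $(1-\epsilon)(1-e^{-1/2})$. The corresponding guarantee in [QS19] tends to zero as $\|\mathbf X\|$ grows.

## 4 The Algorithm

The procedure REWEIGHT receives a monotone function $F\ge0$, a guess $v>0$ for $\mathtt{OPT}$, and an integer $r$, along with $\gamma$ and $\epsilon$. We take $F=f$ except for the $n^{1/3}$ bound. Define the *width*, *threshold* and *score* by
$$W=\frac{\epsilon^2r}{2\ln n},\qquad \tau_S=\frac{\gamma(v-F(S))}{k},\qquad \mu_S(a)=\min\Big\{\frac{F_S(a)}{\tau_S},\,W\Big\}.$$
The state consists of a set $S$ and a counter $t$. It is *terminal* if $t\ge(1-2\epsilon)k$ or $F(S)\ge(1-e^{-\gamma})v$. The procedure returns $S$ as soon as the state is terminal, even inside a subroutine.

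The *heavy* elements at $S$ are $H=\{a:F_S(a)>W\tau_S\}$. If $\sum_{a\in H}F_S(a)\ge\epsilon k\tau_S$, let $B$ be an inclusion-minimal subset of $H$ with this property. The *candidates* are then $B$ and its singletons. Otherwise there are no candidates. A set $J$ is *good* if
$$F_S(J)\ge\tau_S\max\{|J|,\,k/r\}.$$

**Algorithm 1: REWEIGHT$(F,v,r)$**

```
EXTEND(p):  while <p, μ_S> ≥ 1 − 2ε:
                draw a ~ p;  S ← S ∪ {a};  t ← t + 1

 1  S ← ∅,  t ← 0,  X ← N
 2  while X ≠ ∅:
 3      EXTEND(uniform distribution on X)
 4      X ← {a ∈ X : μ_S(a) ≥ 2}
 5  p ← uniform distribution on N
 6  for 2r iterations:
 7      EXTEND(p)
 8      if some candidate J is good:  S ← S ∪ J,  t ← t + |J|
 9      else: multiply each p(a) by exp(ε μ_S(a)/W) and normalize
10  return S
```

**Algorithm overview.** A call to EXTEND takes one round. We draw $k$ independent samples in advance, query all marginal contributions at all prefixes, and keep the prefix at which the loop would stop. The result has the same distribution as the sequential loop.

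Lines 2–4 make every element have a low score at least once, which limits its later contribution under (1). Each execution of line 4 at least halves $X$, because the average score is below $1$. Each iteration of the main loop either adds a good batch or updates $p$. The procedure takes at most $\log_2n+1+4r$ rounds.

**Algorithm analysis.** The full algorithm runs copies of REWEIGHT in parallel over guesses of $v$. It receives $\gamma$, and $\alpha$, $\beta$ or $\kappa$ where relevant, as input.

**Theorem 6.** *Let $f$ be monotone and $\gamma$-weakly submodular, and let $\epsilon\in(0,1/6)$ and $\delta\in(0,1)$. There is an algorithm with $\mathrm{poly}(n,1/\gamma,1/\epsilon,\log(1/\delta))$ queries that returns a set $S$ with $|S|\le k$ and, with probability at least $1-\delta$,*
$$f(S)\ge(1-6\epsilon)(1-e^{-\gamma})\,\mathtt{OPT}.$$
*Its adaptivity can be taken to be any of the following:*

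- (a) $O(\frac\gamma\alpha\epsilon^{-2}\log n)$, *if $f$ is $\alpha$-differentially submodular and $0<\alpha\le\gamma$;*
- (b) $O(\beta^{-1}\epsilon^{-2}\log n)$, *if $f$ has supermodularity ratio $\beta$;*
- (c) $O(\kappa\epsilon^{-3}\log n)$, *if $f$ is $\kappa$-stable;*
- (d) $O(\epsilon^{-1}\sqrt{k\log n})$;
- (e) $O(\epsilon^{-4/3}n^{1/3}\log^{2/3}(n/\gamma))$.

The proof is in Appendix B. Lemma 9 bounds the value of a terminal state. Lemma 10 shows that such a state is reached if one fixed distribution has high average score at every update. Lemma 11 supplies this distribution in cases (a)–(d). For (e), Lemmas 12 and 13 first average $f$ over a small random set.

## 5 Lower Bounds

Both results hold for randomized algorithms in the value oracle model, with no restriction on the size of queried sets. The proofs are in Appendix C.

**Theorem 7.** *Fix $\gamma,\rho\in(0,1)$ and $C\ge1$. There is $c>0$ such that the following holds for all $1\le k\le cn$ and $\alpha\in(0,1]$. Suppose an algorithm makes at most $n^C$ queries and has expected value at least $\rho\,\mathtt{OPT}$ on every monotone function that is $\gamma$-weakly and $\alpha$-differentially submodular. Then:*

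(i) *Its adaptivity is at least*
$$\Big\lfloor c\min\big\{1/\alpha,\ \sqrt{k/\ln n},\ (n/\ln n)^{1/3}\big\}\Big\rfloor .$$

(ii) *If $\alpha\le c$ and $(\alpha^{-1}\ln n)^2\le k\le\sqrt n$, its adaptivity is*
$$\Omega\Big(\frac1\alpha\cdot\frac{\log n}{\log(\alpha^{-1}\log n)}\Big).$$

*Both bounds hold even if the functions also have supermodularity ratio $\alpha$ and are $1/\alpha$-stable.*

Part (ii) shows that the product of $1/\alpha$ and $\log n$ in Theorem 6(a) is nearly necessary. The next theorem extends the hardness result of [HFWK19] to a smaller class.

**Theorem 8.** *For fixed $\alpha\in(0,1]$ and $\epsilon>0$, no algorithm with polynomially many queries gives a $1-e^{-\alpha}+\epsilon$ approximation in expectation for all monotone $\alpha$-differentially submodular functions.*

## A Related Algorithms and Lower Bounds

Sakaue [Sak20] adds batches of size $b$ and obtains $1-e^{-\gamma\beta_b}$ in about $k/b$ rounds, where $\beta_b$ is the supermodularity ratio for such batches. Quinzan et al. [Q+23] apply adaptive sequencing to gradients and also handle more general constraints. Cui et al. [CXGW22] parallelize under a diminishing-returns ratio of the type (1), with that ratio squared in the exponent. Theorem 6 differs from these results in that its approximation depends on $\gamma$ alone.

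Chekuri and Quanrud [CQ19] use multiplicative weights on packing constraints in parallel submodular maximization. Our weights are on elements. The smoothing in case (e) is a discrete analogue of randomized smoothing in convex optimization [DBW12].

For submodular functions, [BS18] prove an $\Omega(\log n/\log\log n)$ round lower bound, and we borrow their shrinking layers for Theorem 7(ii). The polynomial lower bounds of [LLV20] concern ratios approaching $1-1/e$. Theorem 7 applies to every constant ratio.

## B Proof of Theorem 6

Let $L=\ln(100n/\gamma)$. Choose $r$ to be the least integer satisfying the relevant condition:

| (a) | (b) | (c) | (d) | (e) |
|---|---|---|---|---|
| $W\ge6\gamma/\alpha$ | $W\ge2/\beta$ | $W\ge3\kappa/\epsilon$ | $Wr\ge2k$ | $r\ge17\epsilon^{-4/3}(nL^2)^{1/3}$ |

In each case $r$ has the order claimed in the theorem. If $r\ge k$, we run greedy. So assume $r<k$. Then $2\le W\le r<k$, where case (e) uses (4) below.

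Every nonterminal state satisfies
$$\frac{\gamma v}{ek}\le\tau_S\le\frac{\gamma v}{k}. \tag{2}$$
Minimality of $B$ gives $(|B|-1)W<\epsilon k$. Each addition therefore increases $t$ by less than $\epsilon k+1$, and throughout the run
$$|S|\le t<(1-\epsilon)k+1. \tag{3}$$
In particular, $|S|\le k$.

### B.1 Lemmas leading to Theorem 6

**Lemma 9.** *There is an event of probability at least $\epsilon/3$ on which, if the final state is terminal, $F(S)\ge(1-5\epsilon)(1-e^{-\gamma})v$.*

*Proof.* Give credit $\mu_S(a)$ to a draw $a$ made at $S$, and credit $|J|$ to a batch $J$. Let $Y$ be the total credit. An addition with credit $y$ gains at least $y\tau_S$, so at all times
$$v-F(S)\le ve^{-\gamma Y/k}.$$
Thus $Y<k$ at nonterminal states. No single credit exceeds $k$, so $Y\le2k$ at the end.

There are at most $k$ additions. Each changes $D=Y-(1-2\epsilon)t$ by an amount with nonnegative conditional expectation. Hence the final value has $\mathbb ED\ge0$. Since $D\le2k$,
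$$\Pr[D>-\epsilon k]\ge\frac{\epsilon}{2+\epsilon}\ge\frac\epsilon3 .$$
On this event, a terminal state has either $F(S)\ge(1-e^{-\gamma})v$ or
$$Y\ge(1-2\epsilon)^2k-\epsilon k\ge(1-5\epsilon)k.$$
In the second case, concavity gives $F(S)\ge(1-e^{-(1-5\epsilon)\gamma})v\ge(1-5\epsilon)(1-e^{-\gamma})v$. ∎

Fix a distribution $q$ on $N$. Call an update in line 9 *sound* if $\langle q,\mu_S\rangle\ge1-\epsilon$.

**Lemma 10.** *If all updates are sound, the final state is terminal.*

*Proof.* At an update, $\langle p,\mu_S\rangle<1-2\epsilon$. Since $e^{\epsilon x}\le1+(e^\epsilon-1)x$ on $[0,1]$, the logarithm of the normalizing factor is at most $(e^\epsilon-1)(1-2\epsilon)/W$. The relative entropy $\mathrm{KL}(q\|p)$ therefore decreases by at least
$$\frac{\epsilon(1-\epsilon)-(e^\epsilon-1)(1-2\epsilon)}{W}\ge\frac{\epsilon^2}{2W}=\frac{\ln n}{r},$$
using $e^\epsilon-1\le\epsilon+\epsilon^2/2+\epsilon^3$. It starts at most $\ln n$ and stays nonnegative, so there are at most $r$ updates.

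Completing $2r$ iterations would thus require $r$ good batches. Each multiplies $v-F(S)$ by at most $1-\gamma/r$, so after $r$ of them the state is terminal. ∎

**Lemma 11.** *Let $F=f$ and $v\le\mathtt{OPT}$. In each of cases (a)–(d), there is a distribution $q$ for which all updates are sound.*

*Proof.* Take $q$ uniform on $O$, except in case (c). Consider an update at $S$, and write $\tau=\tau_S$ and $O_0=O\setminus H$.

*Case (a).* Every element $a$ left $X$ at some $S'\subseteq S$. There $f_{S'}(a)<2\tau_{S'}\le2e\tau$, by (2). By (1), its contribution to any superset of $S$ is at most $2e\tau/\alpha$. Adding first $O_0$ and then the elements of $O\cap H$ gives
$$k\tau\le\gamma f_S(O)\le\sum_{o\in O_0}f_S(o)+\frac{2e\gamma}{\alpha}\,\tau\,|O\cap H|\le\tau\sum_{o\in O}\mu_S(o).$$

*Cases (b) and (d).* Suppose $B$ exists. In case (b) it is good, since
$$f_S(B)\ge\beta\sum_{a\in B}f_S(a)\ge\tau\max\{|B|,\ \epsilon k/W\}$$
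and $\epsilon/W\ge1/r$. In case (d) each singleton of $B$ is good, since $W\ge\max\{1,k/r\}$. So at an update, $\sum_{a\in H}f_S(a)<\epsilon k\tau$. Weak submodularity gives $\sum_{o\in O}f_S(o)\ge k\tau$. Subtracting yields $\sum_{o\in O_0}\mu_S(o)\ge(1-\epsilon)k$.

*Case (c).* Take stability weights for $O$ and increase them until they sum to $\kappa\,\mathtt{OPT}$. Let $\pi$ be their normalization, and set $q=(1-\epsilon)\mathbf 1_O/k+\epsilon\pi$. Put $\omega=\pi(O\cap H)$. Stability and nonnegativity give $f(O_0)\ge(1-\kappa\omega)v$. By (2),
$$\sum_{o\in O_0}f_S(o)\ge\gamma\big(f(O_0)-f(S)\big)\ge k\tau(1-e\kappa\omega).$$
Heavy elements have score $W$, so
$$\langle q,\mu_S\rangle\ge(1-\epsilon)(1-e\kappa\omega)+\epsilon\omega W\ge1-\epsilon.\qquad∎$$

### B.2 Smoothing for case (e)

Here $r<k\le n$ implies $r^2\ge r^3/n\ge17^3L^2/\epsilon^4$. Hence
$$k>r\ge70L/\epsilon^2,\qquad W\ge35. \tag{4}$$
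Let $\eta=\epsilon k/(2n)$, and let $R$ contain each element independently with probability $1-e^{-\eta}$. Draw $s=\lceil2ne^{2L}\rceil$ independent copies $R_1,\dots,R_s$. With $\hat f=\min\{f,v\}$, define
$$\bar F(S)=\mathbb E\,\hat f(S\cup R),\qquad F(S)=\frac1s\sum_{i=1}^s\hat f(S\cup R_i).$$

We run REWEIGHT on $F$ with additional candidates. Let $J_x$ contain each element of $B$ independently with probability $1-e^{-x}$. Whenever $B$ exists, we add $\lceil3r\gamma^{-1}\ln(12r/\epsilon)\rceil$ fresh copies of $J_{x_0}$ to the candidates, where $x_0=\sqrt{\eta/(8|B|L)}$.

The run outputs the best of the sets $S\cup R_i$. If some $|R_i|>\epsilon k$, it outputs $\emptyset$ instead. By (3), the output is feasible.

Put $\xi=ve^{-L}$. Call the sample *accurate* if all $|R_i|\le\epsilon k$ and $|F(S)-\bar F(S)|\le\xi$ for every $S\subseteq N$.

**Lemma 12.** *The sample is accurate with probability at least $1/2$. If it is accurate and $v\le\mathtt{OPT}$, then $\sum_{o\in O}F_S(o)\ge k\tau_S$ at every nonterminal state.*

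*Proof.* By the Chernoff bound and (4), the size condition fails with probability at most $se^{-\epsilon k/6}\le se^{-3L}\le1/4$. By Hoeffding's inequality, the other condition fails with probability at most $2^{n+1}e^{-4n}\le1/4$.

For $U=S\cup R_i$ we have $|U|\le k$, and we claim that $\sum_{o\in O}\hat f_U(o)\ge\gamma(v-\hat f(U))$. If $f(U\cup\{o\})\ge v$ for some $o\in O$, that term alone suffices. Otherwise no term is truncated, and weak submodularity applies. Averaging over $i$ finishes the proof. ∎

**Lemma 13.** *Fix an accurate sample and a nonterminal state at which $B$ exists. Then $J_{x_0}$ is good with probability at least $\gamma/(3r)$.*

*Proof.* Write $\tau=\tau_S$, $b=|B|$ and $\Sigma=\sum_{a\in B}F_S(a)$. Then $\Sigma\ge\tau\max\{Wb,\epsilon k\}$, and $\xi\le\tau/30$ by (2).

Let $G(x)=\mathbb E\,\bar F(S\cup J_x)$. Differentiating each inclusion probability gives
$$G'(x)=\mathbb E\,Z(R\cup J_x),\qquad\text{where } Z(U)=\sum_{a\in B}\hat f_{S\cup U}(a)\in[0,bv].$$
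Accuracy gives $G'(0)\ge\Sigma-2b\xi$.

We show that $G'$ stays large on $[0,x_0]$. View $R\cup J_x$ as the support of independent Poisson counts, with mean $\eta+x$ on $B$ and $\eta$ elsewhere. Let $P$ be the total count on $B$. Put $\nu=\eta b$ and $y=x/\eta\le(8\nu L)^{-1/2}$. The likelihood ratio of the counts at $x$ to those at $0$ is $e^{-\nu y}(1+y)^P$.

Under the law at $0$, the Poisson lower tail bound gives $P\ge\nu-\sqrt{2\nu L}$ except with probability $e^{-L}$. On that event, the logarithm of the likelihood ratio is at least
$$-\frac{\nu y^2}{2}-y\sqrt{2\nu L}\ge-\frac1{16L}-\frac12>-\ln2 .$$
Since $0\le Z\le bv$, it follows that
$$G'(x)\ge\tfrac12\big(G'(0)-bve^{-L}\big)\ge\tfrac12(\Sigma-3b\xi)\ge\Sigma/2-b\tau .$$

Let $V=F_S(J_{x_0})-\tau|J_{x_0}|$. Integrating, and using $\mathbb E|J_{x_0}|\le x_0b$ and $W\ge8$,
$$\mathbb EV\ge x_0(\Sigma/2-2b\tau)-2\xi\ge x_0\Sigma/4-\tau .$$
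Now $\Sigma\ge\tau\sqrt{Wb\epsilon k}$ and $W\ge\epsilon^2r/(2L)$, so
$$\frac{x_0\Sigma}{4}\ge\frac{\tau\epsilon k}{16}\sqrt{\frac{W}{nL}}\ge\frac{\tau k}{16r}\sqrt{\frac{\epsilon^4r^3}{2nL^2}}\ge\frac{3\tau k}{r}.$$
As $k>r$, we get $\mathbb EV\ge2\tau k/r$. Since $V\le v$,
$$\Pr[V\ge\tau k/r]\ge\frac{\tau k}{rv}\ge\frac{\gamma}{3r}.$$
On this event $J_{x_0}$ is good. ∎

### B.3 Proof of the theorem

One round finds $v_0=\max_af(\{a\})$, and $v_0\le\mathtt{OPT}\le kv_0/\gamma$. If $v_0=0$, every set is optimal. Otherwise we try all $v=v_0(1+\epsilon)^i\le kv_0/\gamma$, $i\ge0$, in parallel. Every run is feasible and takes $O(r)$ rounds, since $W\ge2$ implies $\ln n\le r$.

Consider a guess with $(1-\epsilon)\mathtt{OPT}\le v\le\mathtt{OPT}$. In cases (a)–(d), Lemmas 9–11 show that a run has value at least $(1-6\epsilon)(1-e^{-\gamma})\mathtt{OPT}$ with probability at least $\epsilon/3$.

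In case (e), condition on an accurate sample and take $q$ uniform on $O$. An update at which $B$ does not exist is sound, by Lemma 12 and the subtraction in cases (b) and (d) of Lemma 11. When $B$ exists, Lemma 13 shows that an update occurs with probability at most $\epsilon/(12r)$. So all updates are sound except with probability $\epsilon/6$. The output has value at least $F(S)$. By Lemmas 9, 10 and 12, the run succeeds with probability at least $\frac12(\epsilon/3-\epsilon/6)=\epsilon/12$.

Run $\lceil12\epsilon^{-1}\ln(1/\delta)\rceil$ independent copies for each guess, and return the best output. ∎

## C Missing Proofs from Section 5

### C.1 The hard function

We use a smoothed minimum, in the variational form of [BT86]. The penalty is chosen so that the slopes change slowly and coordinates far above the minimum have no effect at all. Let
$$\psi(x)=n^{-2}\int_0^{x_+}(\gamma^{-u}-1)\,du,\qquad \Phi(z)=\max_{t\in\mathbb R}\Big\{t-\sum_{j=1}^m\psi(t-z_j)\Big\},$$
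where $z\in\mathbb R^m$ and $m\le n$. Put $s_0=\ln(1+n^2)/\ln(1/\gamma)$, so that $\psi'(s_0)=1$. The function $\Phi$ is nondecreasing, and $\Phi(z+x\mathbf 1)=\Phi(z)+x$.

**Lemma 14.**

1. $\min_jz_j\le\Phi(z)\le\min_jz_j+s_0$.
2. *If $z_l\ge z_j+s_0$ for all $l>j$, then $\Phi(z)=\Phi(z_1,\dots,z_j)$.*
3. *For each $z$ there is a probability vector $\lambda$ such that, for all $y\in\mathbb R^m$ and $d\in\{0,1\}^m$,*
$$\Phi(z+y)-\Phi(z)\le\langle\lambda,y\rangle,\qquad \Phi(z+d)-\Phi(z)\ge\gamma\langle\lambda,d\rangle-\frac{1-\gamma}{n}.$$

*Proof.* At the maximizer $t$, the numbers $\lambda_j=\psi'(t-z_j)\ge0$ sum to $1$. Hence $t\le\min_jz_j+s_0$, which gives the upper bound in part 1. Evaluating at $\min_jz_j$ gives the lower bound.

For part 2, dropping coordinates cannot decrease $\Phi$. The dropped terms vanish at the maximizer for $(z_1,\dots,z_j)$, which is at most $z_j+s_0$.

For part 3, convexity gives $\psi(t'-z_j-y_j)\ge\psi(t-z_j)+\lambda_j(t'-t-y_j)$ for every $t'$. Summing over $j$ proves the first inequality. For the second, evaluate the objective for $z+d$ at $t$. Each $j$ with $d_j=1$ gains at least $\psi'(t-z_j-1)$. Since $\psi'(x)+n^{-2}=n^{-2}\max\{\gamma^{-x},1\}$, this is at least $\gamma\lambda_j-(1-\gamma)n^{-2}$. ∎

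Take sets $B_1,\dots,B_m\subseteq N$, integers $1\le b\le k$ and $2k\le K\le n$, and a real $\Delta\ge s_0$. Define
$$z_j(S)=|S\cap B_j|+2\Delta j,\qquad \phi(S)=\min\Big\{1,\ \frac{\Phi(z(S))-\Phi(z(\emptyset))}{b}\Big\},$$
$$f(S)=1-\Big(1-\frac{\phi(S)}2\Big)\Big(1-\frac{|S|}K\Big)_+ .$$

**Lemma 15.** *The function $f$ is normalized, monotone and $\gamma$-weakly submodular. For $0<\alpha\le b/(2K)$, it is $\alpha$-differentially submodular, has supermodularity ratio $\alpha$, and is $1/\alpha$-stable.*

*Proof.* Normalization and monotonicity are immediate. Let $A$ be nonempty and disjoint from $S$. We claim that
$$\sum_{a\in A}\phi_S(a)\ge\gamma\phi_S(A)-(1-\gamma)|A|/n. \tag{5}$$
If $\phi(S\cup\{a\})=1$ for some $a\in A$, that term is at least $\phi_S(A)$. Otherwise no term is truncated, and (5) follows by summing Lemma 14(3) over the vectors $d=z(S\cup\{a\})-z(S)$.

If $|S|\ge K$, all marginal contributions of $f$ vanish. Otherwise put $u=1-\phi(S)/2\in[\frac12,1]$ and $u'=1-(|S|+1)/K\in[0,1]$. Then
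$$f_S(a)=\frac uK+\frac{u'}2\phi_S(a),\qquad f_S(A)\le\frac{u|A|}K+\frac{u'}2\phi_S(A).$$
With (5), this gives
$$\sum_{a\in A}f_S(a)-\gamma f_S(A)\ge(1-\gamma)|A|\Big(\frac1{2K}-\frac1{2n}\Big)\ge0 .$$

Lemma 14(3) also gives $\phi_S(a)\le1/b$. Hence $\frac1{2K}\le f_S(a)\le\frac1b$ whenever $|S|<K$ and $a\notin S$. By telescoping, $h(S)=\min\{|S|,K\}/b$ and $g=\alpha h$ satisfy Definition 1. The same two bounds give the supermodularity ratio, and stability with weights $1/b$. ∎

### C.2 Proof of Theorem 7

Let $\theta=\rho/10$ and $K=\lceil k/\theta\rceil\le2k/\theta$. We take $c$ sufficiently small in terms of $\gamma,\rho,C$. In particular, $K\le n$ and $1/n\le\theta$.

**Lemma 16.** *Let $\Delta=\theta b/m\ge s_0$. Suppose that random sets $B_1,\dots,B_m$ satisfy the following.*

- (H1) *There is always a set of size at most $k$ meeting every $B_j$ in at least $b$ elements.*
- (H2) *For each $j$, given $B_1,\dots,B_{j-1}$, each fixed $S$ with $|S|\le K$ satisfies $|S\cap B_j|\le|S\cap B_l|+\Delta$ for all $l>j$, except with probability $n^{-C-1}$.*
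- (H3) *Given $B_1,\dots,B_{m-1}$, each fixed $S$ with $|S|\le k$ has $\mathbb E|S\cap B_m|\le\theta b$.*

*Then no algorithm with $n^C$ queries and fewer than $m$ rounds is a $\rho$ approximation on all the resulting functions.*

*Proof.* The set in (H1) has $\phi=1$, so $\mathtt{OPT}\ge1/2$. Let $f^{(j)}$ be defined as $f$ but using only $B_1,\dots,B_j$. By Lemma 14(2), applied to $z(S)$ and $z(\emptyset)$, the event in (H2) implies $f(S)=f^{(j)}(S)$. If $|S|\ge K$, both values are $1$.

Fix the algorithm's random bits. Simulate it within its query and round limits, answering round $j$ with $f^{(j)}$ and replacing an infeasible output by $\emptyset$. The queries of round $j$ then depend only on $B_1,\dots,B_{j-1}$. By (H2), the simulation equals the true run except with probability $1/n$.

The simulated output $S$ depends only on $B_1,\dots,B_{m-1}$. Lemma 14(1) gives $\phi(S)\le(|S\cap B_m|+2\Delta m)/b$, so $\mathbb E\phi(S)\le3\theta$. Also $f(S)\le\phi(S)/2+k/K$, and $f\le1$. The true output thus has expected value at most $\frac52\theta+\frac1n<\rho/2$. ∎

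We now give two distributions. We use Chernoff bounds for sampling without replacement [Hoe63].

*Proof of Theorem 7(i).* Let $m$ be the stated bound, and assume $m\ge1$. Put $b=\lfloor k/m\rfloor\ge k/(2m)$, and let the $B_j$ be independent uniform $b$-subsets of $N$. Then $b/(2K)\ge\theta/(8m)\ge\alpha$, so Lemma 15 applies. The union of the $B_j$ gives (H1), and $kb/n\le\theta b$ gives (H3).

For $|S|\le K$, the variables $|S\cap B_l|$ have a common mean, which is at most $\nu=Kb/n$. By the choice of $m$,
$$\Delta\ge\frac{\theta k}{2m^2}\ge\frac{\theta\ln n}{2c^2},\qquad \frac{\Delta^2}{\nu}\ge\frac{\theta^3n}{4m^3}\ge\frac{\theta^3\ln n}{4c^3}.$$
So $\Delta\ge s_0$. Each variable deviates from its mean by more than $\Delta/2$ with probability at most
$$2\exp\big(-\min\{\Delta^2/(12\nu),\ \Delta/6\}\big)\le n^{-C-2}.$$
A union bound over $l\ge j$ gives (H2), and Lemma 16 applies. ∎

*Proof of Theorem 7(ii).* Put
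$$w=\lfloor c/\alpha\rfloor,\quad b=\lfloor k/w\rfloor,\quad Q=\lceil(\alpha^{-1}\ln n)^2\rceil,\quad D=\Big\lfloor\frac{\ln n}{2\ln Q}\Big\rfloor,\quad m=wD .$$
Since $Q\le k\le\sqrt n$, we have $1\le D\le\ln n$ and $bQ^D\le n$.

Form $w$ independent chains of $D$ sets each. A chain starts with a uniform subset of $N$ of size $bQ^{D-1}$. Each later set is a uniform subset of its predecessor, smaller by a factor $Q$. List the chains consecutively as $B_1,\dots,B_m$. The union of their last sets gives (H1), and $b/(2K)\ge\theta/(8w)\ge\alpha$.

Given the earlier sets, $B_j$ is a uniform subset of a known set, of density at most $1/Q$. For $|S|\le K$ we therefore have $\mathbb E|S\cap B_j|\le2k/(\theta Q)$, whereas
$$\Delta\ge\frac{\theta k}{2w^2D}\ge\frac{\theta}{2c^2}\cdot\frac kQ\ln n .$$
Thus $\Delta$ exceeds both $s_0$ and six times this mean, and
$$\Pr[|S\cap B_j|\ge\Delta]\le2^{-\Delta}\le n^{-C-1}.$$
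This gives (H2). The mean is at most $\Delta\le\theta b$, which gives (H3). By Lemma 16, at least $m\ge c\ln n/(8\alpha\ln Q)$ rounds are needed. ∎

### C.3 Proof of Theorem 8

We hide a random optimal set, as in [NW78, HFWK19]. Let $k\to\infty$, and set $n=k^4$, $K=k^2$, $\Delta=\lceil\sqrt k\rceil$ and $\theta=1-\alpha/k$. Define
$$d(j)=\frac\alpha k(\theta^j-\theta^K)_+,\qquad p(j)=\sum_{i\ge j}d(i).$$
Both sequences are nonnegative, nonincreasing and convex. Since $d(j+1)\le\theta d(j)$, we have $p(j)/k\le d(j)/\alpha$.

Let $O$ be a uniform $k$-subset of $N$. For $x=|S\setminus O|$ and $y=|S\cap O|$, put
$$U=\Big(1-\frac{(y-\Delta)_+}{k}\Big)p(x+\Delta),\qquad V=\sum_{j=y}^{\Delta-1}d(x+j),\qquad f(S)=p(0)-U-V .$$
Then $f(\emptyset)=0$. Let $h$ be $-U-V/\alpha$, shifted so that $h(\emptyset)=0$. Both $U$ and $V$ are nonincreasing in $S$. Hence $f$ is monotone and $\alpha h_S(A)\le f_S(A)\le h_S(A)$.

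The increment of $h$ in $y$ is $d(x+y)/\alpha$ for $y<\Delta$, and $p(x+\Delta)/k$ for $y\ge\Delta$. It is nonincreasing in both $x$ and $y$. Also, $h$ is concave in $x$. So $h$ is submodular, and $f$ is $\alpha$-differentially submodular with $g=\alpha h$.

If $y\le\Delta$ or $|S|\ge K+k$, then $f(S)=p(0)-p(|S|)$, which does not depend on $O$. For a fixed $S$ with $|S|<K+k$,
$$\Pr[y>\Delta]\le(|S|k/n)^\Delta\le(2/k)^\Delta=n^{-\omega(1)}.$$
Run the algorithm with the answers $p(0)-p(|S|)$. By a union bound, with probability $1-o(1)$ this formula is correct on all its queries and on its output. The output then has value at most
$$p(0)-p(k)\le1-\theta^k=1-e^{-\alpha}+o(1).$$
On the other hand, $f\le1$ and $f(O)=p(0)-\frac\Delta kp(\Delta)=1-o(1)$. ∎
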